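\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DOFLG}{\mathsf{DOFLG}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\SW}{SW}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{Short Proofs for Obnoxious Facility Location\\
on a Path with Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a game of Li, Plaxton, and Sinha in which a planner places $k$
facilities on a path, and each of $n$ agents, whose locations are public,
wants to be far from a privately known subset of them. For one facility,
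Li et al.\ use twelve lemmas to show that a strongly group-strategyproof
mechanism approximates the optimal social welfare within a factor of $5/3$.
We prove this theorem by adding up one elementary inequality per agent. We
also give a short proof that their weakly group-strategyproof mechanism
maximizes social welfare. They showed this for $k\le3$; our proof holds for
all $k$, as they conjectured. Finally, we observe that their ratio of $2$
for $k\ge2$ is optimal among deterministic strongly group-strategyproof
mechanisms on a path.
\end{abstract}

\section{Introduction}

In a facility location game, as formulated by Procaccia and
Tennenholtz~\cite{PT}, a planner decides where to build using information
supplied by self-interested agents. No payments are allowed, so the planner
may have to give up some welfare in order to obtain honest reports. Cheng,
Yu, and Zhang~\cite{CYZ} considered obnoxious facilities, which the agents
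want to be as far away as possible.

Li, Plaxton, and Sinha~\cite{LPS} introduced the dichotomous obnoxious
facility location game ($\DOFLG$). Here the planner knows where the agents
live, but has to ask which facilities they dislike. An agent's welfare is
the distance to the nearest disliked facility, and the social welfare is
the total over all agents. A mechanism is weakly group-strategyproof (WGSP)
if no joint misreport helps every member of a coalition. It is strongly
group-strategyproof (SGSP) if no joint misreport helps one member while
harming none.

Li et al.\ prove that for one facility on a path, an SGSP mechanism can
approximate the optimal social welfare within a factor of $5/3$, and that
this factor is tight. The upper bound is the longest argument in their
paper, and our main purpose is to replace it with a short one.

\subsection{Our contributions}

All of our results concern deterministic mechanisms, the path, and the
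social welfare objective. They are listed in Table~\ref{tab:results}.

In Section~\ref{sec:fivethirds}, we prove the $5/3$ upper
bound~\cite[Theorem~9]{LPS}. The original
proof~\cite[Lemmas~3--14]{LPS} finds the worst preferences for each of
three candidate sites, merges the agents into at most two groups on each
side of the center, slides these groups until the instance is balanced, and
then analyzes the balanced instances. Our proof needs none of these steps.
We choose the site by a threshold rule that uses $O(n)$ arithmetic
operations, and we bound the welfare directly on the given instance. The
guarantee for the original mechanism follows at once, including the version
with fractional numbers of agents.

In Section~\ref{sec:wgsp}, we treat the other principal utilitarian theorem
of Li et al., which says that their WGSP mechanism maximizes social welfare
when $k\le3$~\cite[Theorem~4]{LPS}. We replace their case analysis and
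repeated exchanges with a single rounding step. This works for every $k$,
and so proves the conjecture in their concluding section.

In Section~\ref{sec:lower}, we recall why $5/3$ is tight, and we show that
the same method gives a tight SGSP lower bound of $2$ for every $k\ge2$.
This answers another question from~\cite{LPS}. The three sections are
independent of one another, and no proof relies on a result of~\cite{LPS}.

\begin{table}[t]
\centering
\caption{Optimal approximation ratios for social welfare, for deterministic
mechanisms on a path.}
\label{tab:results}
\vspace{4pt}
\begin{tabular}{|l|c|c|}
\hline
 & Li et al.~\cite{LPS} & This paper\\
\hline
SGSP, $k=1$ & $5/3$ & $5/3$ (shorter proof)\\
WGSP & $1$ for $k\le3$ & $1$ for all $k$\\
SGSP, $k\ge2$ & between $5/3$ and $2$ & $2$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

The closest work is~\cite{LPS}, and we know of no other proof of either of
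the two theorems above. Several ingredients of our $5/3$ proof come from
that paper: ignoring the reports, building at an endpoint or at the center,
and the estimate for an endpoint (compare their Lemma~7). The threshold
$n/3$ also appears there, for balanced instances of a special form (their
Lemmas~12--14). What is new is inequality~\eqref{eq:key} below, which lets
us apply this threshold to arbitrary instances. Mechanism~\ref{mech:ends},
its WGSP property, and the method of Section~\ref{sec:lower} are likewise
due to Li et al.

Rounding all coordinates of a vector with one random threshold is a
standard technique. It underlies the Lov\'asz extension of a set
function~\cite{Lovasz}, and Bertsimas, Teo, and Vohra~\cite{BTV} use
dependent rounding of this kind to prove the integrality of several
polyhedra.

Agents with differing preferences over facilities have been studied in a
number of other models~\cite{Chen,FS,SV,ZL}. More recently, Kanellopoulos
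and Voudouris~\cite{KV} and Han, Liu, and Fang~\cite{HLF} considered two
obnoxious facilities with optional preferences. In these two papers the
locations are private, the preferences are public, and welfare is a sum of
distances, so their bounds concern a different game.

\section{Preliminaries}

We take the path to be $[-1,1]$. Passing to this interval from $[0,1]$
doubles every welfare, and so affects neither ratios nor incentives. We
write $[n]$ for $\{1,\dots,n\}$. For a real number $x$, let
$x^+=\max(x,0)$ and $x^-=\max(-x,0)$, so that $x=x^+-x^-$ and
$|x|=x^++x^-$.

An \emph{instance} $I=(n,k,\bx,\ba)$ has agents $1,\dots,n$ and facilities
$F_1,\dots,F_k$. Agent $i$ is located at $x_i\in[-1,1]$ and dislikes the
set $a_i\subseteq\{F_1,\dots,F_k\}$. We call the agent \emph{indifferent}
if $a_i=\emptyset$. A \emph{solution} $\by\in[-1,1]^k$ places $F_j$ at
$y_j$; several facilities may share a point. As in~\cite{LPS}, the
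\emph{welfare} of agent $i$ is
\[
w(I,i,\by)=
\begin{cases}
\min_{j:F_j\in a_i}|x_i-y_j| & \text{if } a_i\ne\emptyset,\\
1+|x_i| & \text{if } a_i=\emptyset.
\end{cases}
\]
Thus $w(I,i,\by)\le1+|x_i|$ in all cases. The \emph{social welfare} is
$\SW(I,\by)=\sum_{i\in[n]}w(I,i,\by)$. A $\DOFLG$ \emph{mechanism} $M$ maps
each reported instance $I$ to a solution $M(I)$.

\begin{definition}
A mechanism $M$ is \emph{$\alpha$-efficient} if
$\SW(I,\by)\le\alpha\SW(I,M(I))$ for all instances $I$ and solutions $\by$.
It is \emph{efficient} if it is $1$-efficient.
\end{definition}

A \emph{deviation} consists of a true instance $I=(n,k,\bx,\ba)$, a
non-empty coalition $C\subseteq[n]$, and a reported instance
$I'=(n,k,\bx,\ba')$ with $a'_i=a_i$ for all $i\notin C$. Agent $i$
\emph{gains} (resp., \emph{loses}) if $w(I,i,M(I'))$ is greater (resp.,
less) than $w(I,i,M(I))$.

\begin{definition}
A mechanism is \emph{WGSP} if there is no deviation in which every member
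of $C$ gains. It is \emph{SGSP} if there is no deviation in which some
member of $C$ gains and no member of $C$ loses.
\end{definition}

\section{Efficient Mechanisms}

We begin with the single-facility upper bound. We then turn to an arbitrary
number of facilities, and finally to lower bounds.

\subsection{SGSP $5/3$-efficient mechanism}
\label{sec:fivethirds}

The following mechanism looks only at the total distance from the center of
the agents on each side.

\begin{mechanism}
\label{mech:threshold}
Given a reported instance $(n,1,\bx,\ba)$, compute
\[
L=\sum_{i\in[n]}x_i^-\qquad\text{and}\qquad R=\sum_{i\in[n]}x_i^+.
\]
If $\min(L,R)>n/3$, build $F_1$ at $0$. Otherwise, build $F_1$ at $-1$ if
$L\le R$, and at $1$ if $L>R$.
\end{mechanism}

\begin{theorem}
\label{thm:main}
Mechanism~\ref{mech:threshold} is an SGSP $5/3$-efficient single-facility
mechanism.
\end{theorem}

\begin{proof}
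The output does not depend on $\ba$, so the mechanism is SGSP. Fix an
instance $I$ and write $w_i(y)$ for $w(I,i,y)$. Let $\ALG$ be the social
welfare of the output, and let $\OPT$ be the maximum social welfare.

Case~1: $\min(L,R)\le n/3$. By symmetry, assume that $L\le R$, so $F_1$ is
built at $-1$. Every agent $i$ satisfies $w_i(-1)\ge1+x_i$, and hence
$w_i(y)\le1+|x_i|\le w_i(-1)+2x_i^-$ for all $y$. Summing over the agents
gives $\ALG\ge n+R-L\ge n$ and
\[
\OPT\le\ALG+2L\le\ALG+\tfrac23\,n\le\tfrac53\,\ALG.
\]

Case~2: $\min(L,R)>n/3$, so $F_1$ is built at $0$. Each $w_i$ is convex, so
$\OPT$ is attained at an endpoint. By symmetry, assume that it is attained
at $1$. We have
\[
5w_i(0)-3w_i(1)=
\begin{cases}
5|x_i|-3(1-x_i)=2|x_i|+6x_i^+-3 & \text{if } a_i=\{F_1\},\\
2(1+|x_i|)=2|x_i|+5-3 & \text{if } a_i=\emptyset.
\end{cases}
\]
Since $0\le x_i^+\le1$, every agent satisfies
\begin{equation}
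\label{eq:key}
5w_i(0)-3w_i(1)\ge2|x_i|+5x_i^+-3.
\end{equation}
Summing over the agents gives $5\,\ALG-3\,\OPT\ge2L+7R-3n>0$.
\end{proof}

Li et al.\ state their theorem for a particular mechanism, and they allow
fractional numbers of agents. In their formulation, a \emph{distribution}
$D$ assigns positive real masses to finitely many points of $[-1,1]$. Any
part of the mass at a point may be indifferent, while the rest dislikes
$F_1$, and social welfare is weighted by mass. Let $\beta(D,y)$ be the
worst ratio, over all such splits, of the optimal social welfare to the
social welfare at $y$. Their Mechanism~4 builds at a point of $\{-1,0,1\}$
that minimizes $\beta(D,y)$. Theorem~\ref{thm:main} carries over as
follows.

\begin{corollary}
Every non-empty distribution $D$ satisfies
\[
\min_{y\in\{-1,0,1\}}\beta(D,y)\le\tfrac53.
\]
Hence Mechanism~4 of~\cite{LPS} is $5/3$-efficient.
\end{corollary}

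\begin{proof}
Let $y$ be the site chosen by Mechanism~\ref{mech:threshold} when $n$ is
the total mass and the sums $L$ and $R$ are weighted by mass. This site
depends only on $D$. Given a split, regard each part of each mass as one
weighted agent. The proof of Theorem~\ref{thm:main} only adds up per-agent
inequalities and convex functions, so it remains valid with nonnegative
weights. Thus $\beta(D,y)\le5/3$.
\end{proof}

\subsection{WGSP efficient mechanism}
\label{sec:wgsp}

We now allow any number of facilities. The next mechanism is Mechanism~2
of~\cite{LPS}, rescaled to $[-1,1]$.

\begin{mechanism}
\label{mech:ends}
Given a reported instance $I$, maximize $\SW(I,\by)$ over
$\by\in\{-1,1\}^k$, and return the maximizer that comes first in
lexicographic order.
\end{mechanism}

For completeness, we give a condensed form of the voting argument that Li
et al.\ use for the incentive property.

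\begin{theorem}
Mechanism~\ref{mech:ends} is WGSP for every $k$.
\end{theorem}

\begin{proof}
Suppose that every member of $C$ gains in a deviation from $I$ to $I'$. Let
$\by$ and $\by'$ be the respective outputs, so $\by\ne\by'$. When all
facilities are at endpoints, the welfare of agent $i$ in either instance is
$1-|x_i|$ or $1+|x_i|$. Hence each $i$ in $C$ satisfies
\[
w(I,i,\by')-w(I,i,\by)=2|x_i|\ge w(I',i,\by')-w(I',i,\by).
\]
For $i\notin C$, the two differences are equal. Summing, and using the
choice of $\by$ and $\by'$, we obtain
\[
0\ge\SW(I,\by')-\SW(I,\by)\ge\SW(I',\by')-\SW(I',\by)\ge0.
\]
So $\by$ and $\by'$ are tied in both instances, and each precedes the other
in lexicographic order, a contradiction.
\end{proof}

To prove efficiency, we move all of the facilities to the endpoints at
once, in a way that harms no agent on average.

\begin{theorem}
Mechanism~\ref{mech:ends} is efficient for every $k$.
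\end{theorem}

\begin{proof}
Fix an instance $I$ and a solution $\by\in[-1,1]^k$. Draw $t$ uniformly
from $[-1,1]$. For each $j$, let $Y_j=1$ if $y_j>t$, and let $Y_j=-1$
otherwise. Then $\bY=(Y_1,\dots,Y_k)$ belongs to $\{-1,1\}^k$ and
$\Ex[Y_j]=y_j$.

Consider an agent $i$ with $a_i\ne\emptyset$. By symmetry, assume that
$x_i\le0$, and choose $F_j\in a_i$ with $y_j$ least. If $Y_j=1$, then $\bY$
places every facility in $a_i$ at $1$. If $Y_j=-1$, then $\bY$ places $F_j$
at an endpoint nearest to $x_i$. Either way $w(I,i,\bY)=|x_i-Y_j|$, and so
\[
\Ex[w(I,i,\bY)]=\Ex|x_i-Y_j|\ge|x_i-y_j|\ge w(I,i,\by).
\]
The welfare of an indifferent agent is constant. Thus
$\Ex[\SW(I,\bY)]\ge\SW(I,\by)$, and some solution in $\{-1,1\}^k$ is at
least as good as $\by$.
\end{proof}

\subsection{SGSP lower bounds}
\label{sec:lower}

The case $k=1$ below is Theorem~5 of~\cite{LPS}. We follow its proof, in
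which two agents at opposite endpoints pin the facility in place. To handle
$k\ge2$, we use one such pair for each facility.

\begin{theorem}
\label{thm:lower}
Fix $k$, and let $M$ be a $k$-facility mechanism that is SGSP and
$\alpha$-efficient for every number of agents. Then $\alpha\ge5/3$ if
$k=1$, and $\alpha\ge2$ if $k\ge2$.
\end{theorem}

\begin{proof}
For each $j$, put two agents who dislike only $F_j$ at $-1$ and $1$, and
call them the \emph{guards} of $F_j$. The guards have total welfare $2k$ in
every solution. Add a set $U$ of agents, at locations given below, and let
$\by$ be the output of $M$ when everyone in $U$ is indifferent.

The output remains $\by$ whatever $U$ reports. Indeed, suppose that some
report moves $F_j$, and take the true instance in which everyone in $U$ is
indifferent. One guard of $F_j$ gains from the move, and nobody in $U$
loses. The coalition formed by $U$ and this guard contradicts the SGSP
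property. Now let $m$ be a positive integer.

Case~1: $k=1$. Let $U$ have $m$ agents at each of $-1$, $0$, and $1$. By
symmetry, assume that $y_1\le0$. Let the agents of $U$ at $-1$ and $0$
dislike $F_1$, and let those at $1$ be indifferent. The social welfare at
$y_1$ is $m(1+y_1)-my_1+2m+2=3m+2$, while at $1$ it is $5m+2$.

Case~2: $k\ge2$. Let $U$ have $m$ agents at each of $-1$ and $1$. By
symmetry, assume that $y_1\le y_2$. Let the agents of $U$ at $-1$ dislike
only $F_1$, and let those at $1$ dislike only $F_2$. The social welfare of
$\by$ is $m(1+y_1)+m(1-y_2)+2k\le2m+2k$, while building $F_1$ at $1$ and
$F_2$ at $-1$ yields $4m+2k$.

Letting $m$ tend to infinity proves both bounds.
\end{proof}

Theorem~\ref{thm:main} matches the first bound. Mechanism~3 of~\cite{LPS}
matches the second: it builds everything at $-1$ if $\sum_i x_i\ge0$, and
at $1$ otherwise. It is SGSP because it ignores the reports, and it obtains
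social welfare at least $n+|\sum_i x_i|\ge n$, while no solution exceeds
$2n$.

\section{Concluding Remarks}

We have given short proofs of the two main utilitarian upper bounds of Li,
Plaxton, and Sinha. Together with Theorem~\ref{thm:lower} and the
$2$-efficient mechanism above, they determine the optimal social welfare
ratios of deterministic WGSP and SGSP mechanisms on a path for every $k$.
The lower bound also explains the coefficients in~\eqref{eq:key}. Equality
holds for agents at $-1$ and $0$ who dislike the facility and for
indifferent agents at $1$, and these are exactly the three types of agents
in $U$ in Case~1 of the proof of Theorem~\ref{thm:lower}.

We have not addressed the cycle, the square, or the objective of maximizing
the minimum welfare. In particular, our arguments do not narrow the gap
between $\Omega(\sqrt n)$ and $O(n)$ left in~\cite{LPS} for WGSP mechanisms
under that objective.

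\end{document}
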